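# On covering a convex cone by cones of smaller maximal angle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Borsuk's problem for a closed convex cone $K\subset\mathbb R^d$ of maximal angle $\theta\in\,]0,\pi[$. If $\theta>\pi/2$, then $K$ is a union of $d$ closed, possibly nonconvex, cones of smaller maximal angle, and $\lfloor d/2\rfloor+1$ suffice when $K$ is also polyhedral. Both numbers are optimal, and so is the threshold $\pi/2$. Our main theorem shows that convex pieces behave very differently. For each fixed obtuse $\theta$ and all large $d$, there is a polyhedral cone that needs only two arbitrary pieces but more than $\exp(d^{\gamma})$ convex ones, where $\gamma>0$ depends on $\theta$. If the convex pieces may not overlap, the worst case is exponential in $d$ for every fixed $\theta$.

**Key words.** Convex cone – Maximal angle – Antipodal points – Antipodal faces – Borsuk's problem

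## 1. Introduction

Borsuk [4] asked whether every bounded set in $n$-dimensional space splits into $n+1$ sets of smaller diameter. The answer is yes for smooth convex bodies [9] and no in general [11]. This note takes up the same question for convex cones, with the maximal angle in the role of the diameter.

We write $S_d$ for the unit sphere of $\mathbb R^d$. For a nonzero closed cone $Q$, convex or not, set
$$\theta_{\max}(Q)=\max_{u,v\in Q\cap S_d}\arccos\langle u,v\rangle .$$
Two unit vectors attaining this maximum form an *antipodal pair*. Throughout, $K\subset\mathbb R^d$ is a closed convex cone with $0<\theta_{\max}(K)<\pi$. It is *obtuse* if $\theta_{\max}(K)>\pi/2$, and *solid* if it has interior points.

**Definition 1.1.** A *piece* of $K$ is a nonzero closed cone $Q\subset K$ with $\theta_{\max}(Q)<\theta_{\max}(K)$.

- $b(K)$ is the least number of pieces covering $K$.
- $b_{\rm co}(K)$ is the least number of convex pieces covering $K$.
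- For solid $K$, $b_{\rm dis}(K)$ is the least number of solid convex pieces with disjoint interiors covering $K$.

Thus $b(K)$ is the usual Borsuk number of $K\cap S_d$. This set has dimension at most $d-1$, so the value suggested by Borsuk's question is $d$.

In Euclidean space the first two notions coincide, because taking a convex hull preserves the diameter. The reason for separating them here comes from Iusem and Seeger [10, Section 6]. They showed that the maximal angle of a polyhedral cone is attained by two generators when the generators are pairwise nonobtuse, and that this can fail at every obtuse angle. Hence $b(K)=b_{\rm co}(K)$ when $\theta_{\max}(K)\le\pi/2$. Beyond the right angle there are two different problems.

The table describes the worst case among cones in $\mathbb R^d$ of a fixed maximal angle $\theta$. The growth estimates hold for large $d$, with positive constants depending on $\theta$.

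| | $0<\theta\le\pi/2$ | $\pi/2<\theta<\pi$ |
|---|---|---|
| $b$ | at least $e^{\gamma\sqrt d}$ (essentially [11]) | exactly $d$ (Theorem 3.1) |
| $b$, polyhedral cones | at least $e^{\gamma\sqrt d}$ | exactly $\lfloor d/2\rfloor+1$ (Theorem 3.2) |
| $b_{\rm co}$ | equal to $b$ | at least $\exp(d^\gamma)$ (Theorem 4.2) |
| $b_{\rm dis}$ | $e^{\Theta(d)}$ (Theorem 5.1) | $e^{\Theta(d)}$ (Theorem 5.1) |

The closest earlier result known to us is that of Kupavskii and Raigorodskii [12]. Using tensor powers, they placed counterexamples to Borsuk's conjecture on spheres, with any prescribed angular diameter below $\pi$. Their sets are not spherically convex, and by Theorem 3.1 no obtuse example can be. In fact, the antipodal pairs of an obtuse convex cone form a matching, so Theorem 4.2 cannot come from a finite diameter graph of large chromatic number. Our obstruction is carried instead by *antipodal faces* in the sense of [10], that is, faces whose relative interiors contain an antipodal pair. For background on the diameter of spherical convex bodies, see [13].

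## 2. Geometric and combinatorial principles

Let $K^+$ be the positive dual cone of $K$, and let $\Pi$ be the metric projection onto $K$. By [10, Lemma 2.1 and Theorem 4.1], the members of an antipodal pair $(u,v)$ lie in the relative boundary of $K$ and satisfy
$$v-\langle u,v\rangle u\in K^+,\qquad u-\langle u,v\rangle v\in K^+. \tag{1}$$
When $K$ is obtuse, we put
$$\mu=-\cos\theta_{\max}(K)\in\,]0,1[,\qquad T(u)=\mu^{-1}\Pi(-u).$$
Uniqueness of farthest points beyond distance $\pi/2$ is familiar in positive curvature [8]. We need a quantitative form.

**Lemma 2.1.** (Principle of the Unique Antipode) *If $K$ is obtuse and $u,v\in K\cap S_d$, then*
$$\|T(u)-v\|^2\le 2\big(1+\mu^{-1}\langle u,v\rangle\big).$$
*In particular, $v=T(u)$ for every antipodal pair $(u,v)$.*

*Proof.* We have $\|\Pi(-u)\|^2=\langle -u,\Pi(-u)\rangle\le\mu\|\Pi(-u)\|$, so $\|T(u)\|\le1$. Since $u+\Pi(-u)\in K^+$, we also have $\mu\langle T(u),v\rangle\ge-\langle u,v\rangle$. Expanding the square gives the claim. □

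Let $A$ be the compact set of vectors belonging to some antipodal pair. For obtuse $K$, the map $T$ is a continuous involution of $A$ without fixed points. A map $f$ on $A$ is *odd* if $f\circ T=-f$.

Take a regular simplex inscribed in $S_k$. The cones $E_0,\dots,E_k$ over its facets cover $\mathbb R^k$, and
$$\|z\|\le\sqrt{k+1}\,\|z+z'\|\qquad\forall z,z'\in E_j. \tag{2}$$
Indeed, the Gram matrix of the generators of $E_j$ has its eigenvalues in $[1/k,(k+1)/k]$, and the coefficients of $z$ lie between $0$ and those of $z+z'$.

**Lemma 2.2.** *Let $K$ be obtuse.*

(a) *If there is a continuous odd map $f:A\to\mathbb R^k\setminus\{0\}$, then $b(K)\le k+1$.*

(b) *If there is a continuous map $\phi:S_k\to A$ with $\phi(-t)=T(\phi(t))$, then $b(K)\ge k+1$.*

*Proof.* (a) By (2), the compact sets $A_j=f^{-1}(E_j)$ contain no antipodal pair. For each nonempty $A_j$, let
$$B_j=\{u\in K\cap S_d:\ \operatorname{dist}(u,A_j)=\operatorname{dist}(u,A)\}.$$
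These sets are compact, cover $K\cap S_d$, and satisfy $B_j\cap A=A_j$. So the cones $\mathbb R_+B_j$ are pieces covering $K$.

(b) By the Lusternik–Schnirelmann–Borsuk theorem [4], among $k$ closed sets covering $S_k$, one contains two opposite points. Apply this to the preimages of the pieces. □

The next principle concerns cones that are nearly as wide as a circular cone containing them. Its constants do not depend on the dimension.

**Lemma 2.3.** (Clustering Principle) *Given $\theta\in\,]0,\pi[$ and $\delta>0$, there is $\eta>0$ with the following property. Let $K$ be generated by finitely many vectors $(c,w)$, where*
$$|c-\cot(\theta/2)|\le\eta,\qquad \big|\|w\|-1\big|\le\eta ,$$
*and suppose that $\theta_{\max}(K)\ge\theta$. Write an antipodal pair of $K$ as*
$$u=\sum_{\tau_i=1}\lambda_i(c,w_i),\qquad v=\sum_{\tau_i=-1}\lambda_i(c,w_i), \tag{3}$$
*where $\lambda_i>0$, $\tau_i=\pm1$, and the $(c,w_i)$ are generators, possibly repeated. Then $\tau_i\tau_j\langle w_i,w_j\rangle\ge1-\delta$ for all $i,j$.*

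*Proof.* Otherwise take a sequence of counterexamples with $\eta\to0$. Only five vectors matter: $u$, $v$, $(c,w_i)$, $(c,w_j)$ and the first basis vector. After isometries we may place them in $\mathbb R^5$. Passing to a subsequence, we may assume that they converge and that $\tau_i,\tau_j$ are constant.

In the limit, $u$ and $v$ lie in the circular cone of half-aperture $\theta/2$ and form an angle of at least $\theta$. Hence, for some unit vector $w$,
$$u=\big(\cos\tfrac\theta2,\ \sin\tfrac\theta2\,w\big),\qquad v=\big(\cos\tfrac\theta2,\ -\sin\tfrac\theta2\,w\big).$$
The vector $v-\langle u,v\rangle u$ is orthogonal to $u$. By (1), it is therefore orthogonal to every generator occurring in $u$. Its limit is $\sin\theta\,(\sin\frac\theta2,-\cos\frac\theta2\,w)$. If $\tau_i=1$, this gives $\langle w_i,w\rangle=1$ in the limit, that is, $w_i=w$. Symmetrically, $w_i=-w$ if $\tau_i=-1$. The same holds for $j$, so $\tau_i\tau_j\langle w_i,w_j\rangle\to1$, a contradiction. □

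Our combinatorial input is a theorem of Frankl and Rödl [7]. For every $\delta>0$ there is $\xi\in\,]0,1[$ such that, if $k$ is even and $\delta n<k<(1-\delta)n$, then any subset of $\{\pm1\}^n$ with no two points at Hamming distance $k$ has at most $(2-\xi)^n$ elements. The following consequence is standard.

**Lemma 2.4.** *For each $t\in\,]-1,1[$ there is a constant $C$ with the following property. For every $N\ge2$ there is a set $X$ of at most $N^C$ unit vectors, in dimension at most $C\log N$, such that every $N$-coloring of $X$ has two vectors of the same color with inner product $t$.*

*Proof.* Let $k$ be the least even integer not below $(1-t)n/2$, and put $\lambda=(1-t)n/(2k)\le1$. Send $z\in\{\pm1\}^n$ to the unit vector $(\sqrt{1-\lambda},\sqrt{\lambda/n}\,z)$. Hamming distance $k$ becomes inner product $t$. If $n$ is a sufficiently large multiple of $\lceil\log N\rceil$, the Frankl–Rödl theorem yields such a pair in the largest color class. □

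## 3. Covering by arbitrary pieces

Hadwiger's proof for smooth bodies [9] pulls back the cones $E_j$ by the Gauss map. For an obtuse cone, the map $T$ allows a similar argument without smoothness.

**Theorem 3.1.** *Let $K\subset\mathbb R^d$ be obtuse. Then $K$ is a union of at most $d$ closed cones $Q_j$ satisfying*
$$\cos\theta_{\max}(Q_j)\ge\Big(1-\frac1{18d}\Big)\cos\theta_{\max}(K). \tag{4}$$
*In particular, $b(K)\le d$. Moreover, $b(K)=d$ if and only if every unit vector on the boundary of $K$ belongs to an antipodal pair, as happens for a circular cone.*

*Proof.* Choose a unit vector $e\in\operatorname{int}K^+$, and let $P$ be the orthogonal projection onto $e^\perp\cong\mathbb R^{d-1}$. Put $\Psi(u)=P(u-T(u))$. Let $Q_j$ consist of the rays through those $u\in K\cap S_d$ with $\Psi(u)\in E_j$, discarding empty sets.

Take unit vectors $u,v\in Q_j$ with $\langle u,v\rangle<0$, and put $\zeta=[2(1+\mu^{-1}\langle u,v\rangle)]^{1/2}$. Since $\|u-v\|^2\ge2$ and $|\langle u-v,e\rangle|\le1$, we have $\|P(u-v)\|\ge1$. Lemma 2.1 gives
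$$\|\Psi(u)\|\ge1-\zeta,\qquad \|\Psi(u)+\Psi(v)\|\le2\zeta .$$
By (2), $1-\zeta\le2\sqrt d\,\zeta$. Thus $\zeta\ge1/(3\sqrt d)$, which proves (4).

For the equality case, consider the continuous odd map $\nu=\Psi/\|\Psi\|$ from $A$ to $S_{d-1}$. We claim that it is injective. Let $(u,v)$ be antipodal and put $z=u-v$. By (1), $z=(1+\mu)u-(v+\mu u)$ is the Moreau decomposition of $z$. Therefore
$$\Pi(z)=(1+\mu)u,\qquad \Pi(-z)=(1+\mu)v. \tag{5}$$
The function $\omega(y)=\|\Pi(y)\|^2-\|\Pi(-y)\|^2$ has gradient $2\Pi(y)+2\Pi(-y)\in K$, so it is nondecreasing in the direction $e$. By (5), at each positive multiple of $z$ it vanishes and has positive derivative in that direction. Such a point is thus the only zero of $\omega$ on its line parallel to $e$. Consequently $\nu(u)$ determines the ray through $z$, and hence determines $u$ by (5).

If $\nu$ is not onto, it misses two opposite points. Projecting along them gives an odd map into $\mathbb R^{d-2}\setminus\{0\}$, so $b(K)\le d-1$. If $\nu$ is onto, Lemma 2.2(b) applied to $\nu^{-1}$ gives $b(K)=d$.

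Finally, $A$ lies in the intersection of $S_d$ with the relative boundary of $K$, a topological sphere of dimension $\dim K-2$. By the Borsuk–Ulam theorem, no sphere embeds in a proper subset of itself. So $\nu$ is onto exactly when $A$ is homeomorphic to $S_{d-1}$, and this happens exactly when $K$ is solid and $A=\operatorname{bd}K\cap S_d$. That last equality already forces $K$ to be solid. □

Polyhedral cones need only about half as many pieces. The dimension bound on faces in the next proof also appears in [2, Theorem 4].

**Theorem 3.2.** *Every obtuse polyhedral cone $K\subset\mathbb R^d$ satisfies $b(K)\le\lfloor d/2\rfloor+1$. For each $d\ge2$ and $\theta\in\,]\pi/2,\pi[$, equality holds for a simplicial cone of maximal angle $\theta$.*

*Proof.* Put $k=\lfloor d/2\rfloor$. Let $(u,v)$ be antipodal, with $u$ and $v$ in the relative interiors of the faces $U$ and $V$. The form
$$2\langle x,y\rangle+\mu\|x\|^2+\mu\|y\|^2$$
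is nonnegative on $K\times K$ and vanishes at $(u,v)$. For $z\in\operatorname{span}U\cap\operatorname{span}V$, its value at $(u+tz,v-tz)$ therefore has a local minimum at $t=0$. The coefficient of $t^2$ is $-2(1-\mu)\|z\|^2$, so $z=0$. Hence one of the two faces, say $U$, has dimension at most $k$.

By (1), $u+\mu v$ is orthogonal to $V$. Thus $v=-\mu^{-1}P_Vu$, where $P_V$ is the orthogonal projection onto $\operatorname{span}V$, and
$$u-v\in(I+\mu^{-1}P_V)\operatorname{span}U.$$
All the differences $u-T(u)$, $u\in A$, therefore lie in finitely many subspaces of dimension at most $k$. A generic linear map $\Lambda:\mathbb R^d\to\mathbb R^k$ is injective on each of them. Apply Lemma 2.2(a) to $u\mapsto\Lambda(u-T(u))$.

For equality, take $k$ mutually orthogonal planes, and in the $i$-th one two unit generators $g_i,g_i'$ at angle $\theta$. If $d$ is odd, add one orthogonal ray. By the Cauchy–Schwarz inequality, the resulting cone has maximal angle $\theta$. Lemma 2.2(b) applies to $\phi(t)=\sum_i(t_i^+g_i+t_i^-g_i')$, where $t_i^\pm=\max\{\pm t_i,0\}$. □

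Obtuseness cannot be dropped. The next statement is the construction of Kahn and Kalai [11], written for cones.

**Proposition 3.3.** *There is $\gamma>0$ such that, for $0<\theta\le\pi/2$ and large $d$, some polyhedral cone $K\subset\mathbb R^d$ of maximal angle $\theta$ has $b(K)\ge e^{\gamma\sqrt d}$.*

*Proof.* Take $X$ from Lemma 2.4 with $t=0$, and use the unit generators $(\sqrt{\cos\theta},\sqrt{1-\cos\theta}\;x\otimes x)$, $x\in X$. Their inner products are at least $\cos\theta\ge0$, with equality when $x\perp x'$. By [10, Proposition 6.2], the cone has maximal angle $\theta$. It needs more than $N$ pieces and has dimension $O(\log^2N)$. □

At the right angle itself, the bound $d$ is reported to fail already for $d=10$: the result of the preprint [14] gives $b(K)\ge11$ for the cone of positive semidefinite $4\times4$ matrices.

## 4. Can the pieces be chosen convex?

They can if the boundary has no flat parts, or if it has no corners.

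**Proposition 4.1.** *Let $K\subset\mathbb R^d$ be solid and obtuse. Suppose that every boundary ray is extreme, or that every boundary ray has a unique supporting hyperplane. Then $b_{\rm co}(K)\le d$.*

*Proof.* In the first case, the convex hull of a piece is closed and has no new points on $\operatorname{bd}K$. It is therefore again a piece, and Theorem 3.1 applies.

In the second case, the inner unit normal $w(u)$ depends continuously on $u\in\operatorname{bd}K\cap S_d$. Fix $e\in\operatorname{int}K$ and put
$$\Phi(u)=\langle e,u\rangle w(u)-\langle e,w(u)\rangle u\ \in\ e^\perp\setminus\{0\}.$$
Let $Q_j$ be the convex cone generated by $e$ and $\Phi^{-1}(E_j)$. These $d$ cones are closed and cover $K$. A unit vector $u\in Q_j\cap\operatorname{bd}K$ is a positive combination of points of $\Phi^{-1}(E_j)$, all of which have normal $w(u)$. For a fixed normal, $\Phi$ is linear, so $\Phi(u)\in E_j$.

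If $(u,v)$ is antipodal, then $w(u)=(v+\mu u)/\sqrt{1-\mu^2}$ by (1), and substitution gives $\Phi(v)=-\Phi(u)$. By (2), no $Q_j$ contains both vectors. □

In general the answer is negative. This is our main result.

**Theorem 4.2.** *For every $\theta\in\,]\pi/2,\pi[$ there is $\gamma>0$ such that, for all sufficiently large $d$, some polyhedral cone $K\subset\mathbb R^d$ satisfies*
$$\theta_{\max}(K)=\theta,\qquad b(K)=2,\qquad b_{\rm co}(K)>\exp(d^{\gamma}).$$

The generators will be indexed by a product $X\times Y$. For certain rectangles in this product, the sums along the two diagonals will achieve the maximal angle. A convex piece then cannot contain all four corners, and a Ramsey argument finishes the proof. The difficulty is to show that no other pair in the cone forms a larger angle.

Fix
$$\kappa=\tan^2(\theta/2)>1,\qquad L=\frac1{\kappa-1},\qquad\text{an integer } D>\frac{2\kappa^2}{\kappa^2-1}.$$
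For nonzero vectors of equal length, $\|u-v\|^2-\kappa\|u+v\|^2$ is positive, zero or negative according as their angle is greater than, equal to or less than $\theta$.

Given a positive integer $m$, put
$$\varepsilon=1/m,\qquad f(p)=L+p^{2m},\qquad F(x)=(\sqrt L,\ x^{\otimes 2m}),$$
so that $\langle F(x),F(x')\rangle=f(\langle x,x'\rangle)$. For $x,y\in S_n$ and a constant $c>0$ to be chosen, define
$$g(x,y)=\big(c,\ \ x\otimes y,\ \ \sqrt\varepsilon\,F(x)\otimes y,\ \ \sqrt\varepsilon\,x\otimes F(y)\big). \tag{6}$$
Suppose that $\langle x,x'\rangle=\alpha p$ and $\langle y,y'\rangle=\beta q$, with $\alpha,\beta\in\{\pm1\}$. Since $f$ is even, the number $(\alpha\beta-\kappa)\langle g(x,y),g(x',y')\rangle$ equals
$$\begin{aligned}H_{\alpha\beta}(p,q)={}&pq-\kappa c^2+\alpha\beta\,(c^2-\kappa pq)\\&+\varepsilon\alpha\,[f(p)q-\kappa pf(q)]+\varepsilon\beta\,[pf(q)-\kappa f(p)q].\end{aligned} \tag{7}$$
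As in Delsarte's method [5], we bound this kernel after adding a positive semidefinite one. The added kernel has the form
$$R_{\alpha\beta}(p,q)=\alpha\beta\,[h(p)+h(q)]+\varepsilon\,[\alpha\,\ell(q)+\beta\,\ell(p)]. \tag{8}$$

**Lemma 4.3.** *There is $\delta\in\,]0,1/10]$, depending only on $\theta$, with the following property. For every large $m$ one can choose $c>0$, $p_*\in\,]1-\delta,1[$, and polynomials $h,\ell$ with nonnegative coefficients and positive constant terms, such that*
$$H_{\alpha\beta}(p,q)+R_{\alpha\beta}(p,q)\le0\qquad\forall p,q\in[1-\delta,1],\quad\forall\alpha,\beta\in\{\pm1\}.$$
*Equality holds exactly when $(p,q)=(p_\alpha,p_\beta)$, where $p_+=1$ and $p_-=p_*$. Moreover, $c\to\cot(\theta/2)$ as $m\to\infty$.*

*Proof.* Introduce parameters $z=(z_0,z_1,z_2,z_3)\in[-\frac14,\frac14]^4$ and set
$$\kappa c^2=1+\varepsilon z_0,\qquad h(p)=\frac{\kappa-c^2+\varepsilon z_1}2-\frac{\kappa+z_2}{D}(1-p^D),\qquad \ell(p)=z_3+\kappa p^{2m}.$$
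Note that $\ell=\kappa f-L-1+z_3$. The sum $G=H+R$ is then
$$\begin{aligned}G_{\alpha\beta}(p,q)={}&pq-1-\varepsilon z_0+\alpha\beta\Big[\varepsilon z_1+\kappa(1-pq)-\frac{\kappa+z_2}{D}(2-p^D-q^D)\Big]\\&+\varepsilon\alpha\,\big[f(p)q-L-1+z_3+\kappa(1-p)f(q)\big]\\&+\varepsilon\beta\,\big[pf(q)-L-1+z_3+\kappa(1-q)f(p)\big].\end{aligned} \tag{9}$$

*Step 1: away from $(1,1)$.* Put $\sigma=2-p-q$. For $p,q\in[0,1]$, both $1-pq$ and $(2-p^D-q^D)/D$ equal $\sigma+O(\sigma^2)$, and $0\le f\le L+1$. Hence
$$G_{\alpha\beta}(p,q)\le-(1-|z_2|)\sigma+C(\sigma^2+\varepsilon),$$
where $C\ge1$ depends only on $\theta$. Take $\delta=1/(10C)$. On $[1-\delta,1]^2$ we get $G_{\alpha\beta}\le-\sigma/2+C\varepsilon$, which is negative for $\sigma>2C\varepsilon$. It remains to treat
$$p=1-\varepsilon r,\qquad q=1-\varepsilon s,\qquad (r,s)\in[0,2C]^2.$$

*Step 2: choice of the parameters.* Let $\Gamma_{\alpha\beta}(r,s)=\varepsilon^{-1}G_{\alpha\beta}(1-\varepsilon r,1-\varepsilon s)$. We have
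$$p^{2m}=\exp\big(2\varepsilon^{-1}\log(1-\varepsilon r)\big).$$
So, by (9), $\Gamma_{\alpha\beta}$ extends to a smooth function of $(r,s,z,\varepsilon)$ for real $\varepsilon$ near $0$. With $\varphi(r)=1-e^{-2r}$, its value at $\varepsilon=0$ is
$$-z_0-r-s+\alpha\beta\,[z_1-z_2(r+s)]+\alpha\,[z_3-\varphi(r)]+\beta\,[z_3-\varphi(s)]. \tag{10}$$
We impose five equations on the five unknowns $(z,\rho)$:
$$\Gamma_{++}(0,0)=\Gamma_{-+}(\rho,0)=\Gamma_{--}(\rho,\rho)=0,\qquad \partial_r\Gamma_{-+}(\rho,0)=\partial_r\Gamma_{--}(\rho,\rho)=0. \tag{11}$$
At $\varepsilon=0$ they read
$$\begin{aligned}-z_0+z_1+2z_3&=0,\\ -z_0-z_1+z_2\rho+\varphi(\rho)-\rho&=0,\\ -z_0+z_1-2z_3-2z_2\rho+2(\varphi(\rho)-\rho)&=0,\\ \varphi'(\rho)-1+z_2&=0,\\ \varphi'(\rho)-1-z_2&=0.\end{aligned}$$
A solution is $\rho_0=\frac12\log2$ and $z=(\chi,0,0,\chi/2)$, where
$$\chi=\varphi(\rho_0)-\rho_0=\tfrac12(1-\log2)\in\,]0,\tfrac14[.$$
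The Jacobian is block triangular. The last two equations involve only $(z_2,\rho)$, with determinant $2\varphi''(\rho_0)\ne0$. The first three have determinant $-8$ with respect to $(z_0,z_1,z_3)$. By the implicit function theorem, (11) has a solution for all small $\varepsilon$, converging to the one above.

We use this solution and put $p_*=1-\varepsilon\rho$. Then $c^2\to1/\kappa$, and
$$h(0)\to\frac{\kappa-\kappa^{-1}}2-\frac\kappa D>0,\qquad \ell(0)\to\frac\chi2>0 .$$
The remaining coefficients of $h$ and $\ell$ are nonnegative.

*Step 3: the inequality on $[0,2C]^2$.* By (10), $\Gamma_{\alpha\beta}$ converges in the $C^2$ norm on this square to $\psi_\alpha(r)+\psi_\beta(s)$, where
$$\psi_+(r)=-r-\varphi(r),\qquad \psi_-(r)=\varphi(r)-r-\chi .$$
Here $\psi_+'\le-1$ and $\psi_-''\le-4e^{-4C}$. Also, $\Gamma_{\alpha\beta}(r,s)=\Gamma_{\beta\alpha}(s,r)$. For small $\varepsilon$, we deduce the following from (11).

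- $\Gamma_{++}$ is strictly decreasing in both variables, so its only maximizer is $(0,0)$.
- $\Gamma_{-+}$ is strictly decreasing in $s$ and strictly concave in $r$, so its only maximizer is $(\rho,0)$. By symmetry, that of $\Gamma_{+-}$ is $(0,\rho)$.
- $\Gamma_{--}$ is strictly concave and its gradient vanishes at $(\rho,\rho)$, which is therefore its only maximizer.

All four maximal values are $0$. □

**Proposition 4.4.** *There is $m$, depending only on $\theta$, such that the following holds for every $n$, with $c,p_*$ as in Lemma 4.3. Let $X,Y\subset S_n$ be finite sets, each containing two vectors with inner product $-p_*$. Then*
$$K=\operatorname{cone}\{g(x,y):x\in X,\ y\in Y\}$$
*has maximal angle $\theta$. Up to normalization, its antipodal pairs are exactly*
$$u=g(x,y)+g(x',y'),\qquad v=g(x,y')+g(x',y), \tag{12}$$
*where $x,x'\in X$, $y,y'\in Y$ and $\langle x,x'\rangle=\langle y,y'\rangle=-p_*$.*

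*Proof.* Consider first a pair (12). The two vectors have equal length. Expanding the sixteen inner products by means of (7) gives
$$\|u-v\|^2-\kappa\|u+v\|^2=4\sum_{\alpha,\beta}H_{\alpha\beta}(p_\alpha,p_\beta).$$
In $\sum_{\alpha,\beta}R_{\alpha\beta}(p_\alpha,p_\beta)$, each term involving $p_\alpha$ cancels on summing over $\beta$, and each term involving $p_\beta$ cancels on summing over $\alpha$. By the equality case of Lemma 4.3, the displayed quantity is zero. So the pair (12) forms the angle $\theta$, and $\theta_{\max}(K)\ge\theta$.

Now take any antipodal pair $(u,v)$, and write it as in (3) with generators $g(x_i,y_i)=(c,w_i)$. From (6),
$$\|w_i\|^2=1+2\varepsilon(L+1),\qquad \big|\langle w_i,w_j\rangle-\langle x_i,x_j\rangle\langle y_i,y_j\rangle\big|\le2\varepsilon(L+1).$$
Apply Lemma 2.3 with $\delta/2$. If $m$ is large enough, independently of $n$, $X$ and $Y$, it yields
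$$\tau_i\tau_j\langle x_i,x_j\rangle\langle y_i,y_j\rangle\ge1-\delta\qquad\forall i,j. \tag{13}$$
Fix an index $0$ with $\tau_0=1$. Let $a_i$ and $b_i$ be the signs of $\langle x_i,x_0\rangle$ and $\langle y_i,y_0\rangle$. By (13), $\tau_i=a_ib_i$. Since $\delta\le1/10$, each vector $a_ix_i$ makes an angle less than $\pi/4$ with $x_0$, so these vectors have pairwise positive inner products. The same holds for the $b_iy_i$. Using (13) again,
$$p_{ij}:=\langle a_ix_i,a_jx_j\rangle\in[1-\delta,1],\qquad q_{ij}:=\langle b_iy_i,b_jy_j\rangle\in[1-\delta,1].$$

Let $H^{ij}$ and $R^{ij}$ be the values of (7) and (8) at $\alpha=a_ia_j$, $\beta=b_ib_j$, $p=p_{ij}$, $q=q_{ij}$. Entrywise powers of Gram matrices are positive semidefinite, so
$$\sum_{i,j}\lambda_i\lambda_jR^{ij}\ \ge\ 2h(0)\Big(\sum_i\lambda_ia_ib_i\Big)^2+\varepsilon\ell(0)\Big[\Big(\sum_i\lambda_ia_i\Big)^2+\Big(\sum_i\lambda_ib_i\Big)^2\Big]\ \ge\ 0. \tag{14}$$
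Together with Lemma 4.3, this gives
$$0\le\|u-v\|^2-\kappa\|u+v\|^2=\sum_{i,j}\lambda_i\lambda_jH^{ij}\le\sum_{i,j}\lambda_i\lambda_j(H^{ij}+R^{ij})\le0 .$$
Hence $\theta_{\max}(K)=\theta$, and equality holds throughout.

In particular, $H^{ij}+R^{ij}=0$ for all $i,j$. By Lemma 4.3, $x_i=x_j$ when $a_i=a_j$, and $\langle x_i,x_j\rangle=-p_*$ otherwise. The same holds for the $y_i$ and $b_i$. The three squared sums in (14) also vanish, so the four sign patterns $(a_i,b_i)$ carry equal total weight. Thus $(u,v)$ has the form (12). □

*Proof of Theorem 4.2.* Fix $m$ as in Proposition 4.4, and let $N\ge2$. Apply Lemma 2.4 twice with $t=-p_*$, to obtain a set $X$ for $N$ colors and a set $Y$ for $N|X|^2$ colors. Both fit in $S_n$ with $n\le C'\log N$, where $C'$ depends only on $\theta$.

Let $K$ be the cone of Proposition 4.4. It has finitely many antipodal pairs, so $A$ admits a continuous odd map to $\{\pm1\}$. By Lemma 2.2(a), $b(K)=2$.

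Suppose that $N$ convex pieces cover $K$. Color each $(x,y)\in X\times Y$ by a piece containing $g(x,y)$. We use the product argument of Euclidean Ramsey theory [6]. For each $y\in Y$, choose $x,x'\in X$ with $\langle x,x'\rangle=-p_*$ such that $(x,y)$ and $(x',y)$ have the same color $j$. Label $y$ by the triple $(x,x',j)$. There are at most $N|X|^2$ labels, so two vectors $y,y'$ with $\langle y,y'\rangle=-p_*$ have the same label.

All four generators in (12) then lie in one piece. Being convex, that piece contains an antipodal pair of $K$, a contradiction. Hence $b_{\rm co}(K)>N$.

The vectors (6) have $1+n^2+2n(1+n^{2m})\le6n^{2m+1}$ coordinates. Put $\gamma=1/(2m+2)$ and $N=\lceil\exp(d^\gamma)\rceil$. For large $d$ there are at most $d$ coordinates, so $K$ embeds in $\mathbb R^d$. □

## 5. Convex pieces that do not overlap

For dissections, the growth is exponential at every angle. The proof uses exponentially many nearly orthogonal random directions, a device that also serves in the illumination problem [1].

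We recall the $\varepsilon$-net theorem [3]. There is an absolute constant $C_0$ with the following property. For a family of sets of VC dimension at most $\Delta$, and for $0<\xi\le1/2$, an independent sample of size at least $C_0(\Delta/\xi)\log(\Delta/\xi)$ meets, with probability at least $1/2$, every member of the family of probability at least $\xi$. The family used below is semialgebraic, so the usual measurability assumptions hold.

**Theorem 5.1.** *For every $\theta\in\,]0,\pi[$ there are $\gamma,\gamma'>0$ such that the following holds for large $d$. Every solid closed convex cone $K\subset\mathbb R^d$ of maximal angle $\theta$ has $b_{\rm dis}(K)\le e^{\gamma'd}$, and some polyhedral one has $b_{\rm dis}(K)\ge e^{\gamma d}$.*

*Proof.* For the upper bound, take a maximal subset of $S_d$ with mutual angles at least $\theta/3$. It has at most $e^{\gamma'd}$ points, and its Voronoi cones have maximal angle at most $2\theta/3$. Intersect these cones with $K$ and keep the solid intersections.

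*The cone.* Let $\eta$ be given by Lemma 2.3 for $\delta=1/4$. Choose $p\in\,]3/4,1[$ so close to $1$ that the equation $(c^2-p)/(c^2+1)=\cos\theta$ has a positive solution $c$ within $\eta$ of $\cot(\theta/2)$.

Draw $M=\lfloor e^{d/20}\rfloor$ independent pairs $(w_i,w_i')$ of unit vectors in $\mathbb R^{d-1}$ with inner product $-p$, from the rotation invariant distribution. Let $K$ be generated by the vectors $g_i=(c,w_i)$ and $g_i'=(c,w_i')$. It is almost surely solid, and each pair $(g_i,g_i')$ forms the angle $\theta$.

Two independent uniform unit vectors satisfy $|\langle w,w'\rangle|>1/2$ with probability at most $2e^{-(d-1)/8}$. So, with probability tending to $1$, this happens for no two vectors from different pairs. Lemma 2.3 then shows that every antipodal pair is, up to order and normalization, one of the $(g_i,g_i')$. Hence $\theta_{\max}(K)=\theta$.

*The colorings.* Put $N=\lfloor e^{\gamma d}\rfloor$. Call a coloring $P_0,P_1,\dots,P_N$ of $\mathbb R^d$ *simple* if each of $P_1,\dots,P_N$ is empty or is an intersection of at most $N$ homogeneous half-spaces, open or closed. To a simple coloring we associate its set of monochromatic pairs.

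Take $X$ from Lemma 2.4 for $t=-p$ and $N+1$ colors. If $\gamma$ is small, $X$ fits in $\mathbb R^{d-1}$. Every rotation of $X$, lifted by $w\mapsto(c,w)$, contains a monochromatic pair of the kind being sampled. Averaging over rotations shows that a random pair is monochromatic with probability at least $\xi=(N+1)^{-2C}$.

Homogeneous half-spaces cut out at most $2(2s+1)^d$ subsets of $2s$ points. Simple colorings therefore produce at most $[2(2s+1)^d]^{N^2}$ patterns on $s$ pairs, and the associated family has VC dimension $O(d^2N^4)$. For small $\gamma$, the sample size $M$ exceeds the bound in the $\varepsilon$-net theorem. We may thus fix a sample for which $K$ is solid, $\theta_{\max}(K)=\theta$, and every simple coloring makes some pair $(g_i,g_i')$ monochromatic.

*The contradiction.* Suppose that $K$ is dissected into at most $N$ convex pieces $Q_j$. Separate each two of them by a linear hyperplane, and choose $e\in\operatorname{int}K$ on none of these hyperplanes.

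Let $P_j$ be the set of $x$ such that, for all small $t>0$, the point $x+te$ lies strictly on the side of $Q_j$ of every hyperplane chosen for $Q_j$. These sets are disjoint intersections of open or closed half-spaces. With $P_0$ as the remainder, they form a simple coloring.

For $x\in K$, some $Q_j$ contains $x+te$ for arbitrarily small $t>0$, and then $x\in Q_j\cap P_j$. So two points of $K$ with the same color lie in a common piece. This applies to some pair $(g_i,g_i')$, which is impossible. □

## 6. By way of conclusion

For arbitrary pieces, the bound $d$ holds in all dimensions exactly when the prescribed angle $\theta\in\,]0,\pi[$ is obtuse. For convex pieces, Proposition 3.3 and Theorem 4.2 rule out a polynomial bound at every such angle.

We have not determined the exact growth of $b_{\rm co}$. At a fixed obtuse angle it lies between $\exp(d^\gamma)$ and $e^{\gamma'd}$, and our exponent $\gamma$ depends on the angle. The least dimension containing an obtuse cone with $b_{\rm co}(K)>d$ also remains open.
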